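\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pf}{\noindent\textbf{Proof: }}

\begin{document}

\title{Sharp Armijo Thresholds for SQP Methods that Use the Directional Derivative of a Non-differentiable Merit Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-objective SQP method of Ansary and Panda computes the slope in its Armijo test from the most violated constraints alone. This slope is discontinuous, and the step lengths have no positive lower bound. In this article, the Armijo parameters $\beta$ and backtracking factors $r$ for which such a line search is globally convergent are determined exactly. Under the Mangasarian-Fromovitz constraint qualification and with a large enough penalty parameter, the condition is $\beta\le r$. With variable Hessian approximations, $n$ variables and $p\ge2$ constraints, it becomes $\beta\le r/\min\{n,p\}$. Above this threshold the method can converge to an infeasible point from almost every starting point in a ball, and the bound $r/n$ is sharp even for exact Hessians. The positive results follow from one theorem on Clarke regular merit functions, in which the threshold is governed by the asymmetry of a subdifferential. The same theorem gives the sharp, dimension-free conditions $\beta\le r$ for the Han-Powell method with the $L_1$ merit function, and $\beta\le r/2$ for convex composite problems with centrally symmetric subdifferentials.

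\medskip\noindent\textbf{Keywords} multi-objective optimization $\cdot$ SQP method $\cdot$ Armijo rule $\cdot$ exact penalty function $\cdot$ jamming $\cdot$ measure of asymmetry

\noindent\textbf{Mathematics Subject Classification} 90C55 $\cdot$ 90C29 $\cdot$ 49J52 $\cdot$ 65K05
\end{abstract}

\section{Introduction}
Since the work of Han and Powell (\cite{han,powell}), sequential quadratic programming (SQP) methods have commonly been globalized by a line search on a non-differentiable merit function. In the Armijo rule (\cite{armijo}), the steps $1,r,r^2,\dots$ are tried until the merit function falls by a fraction $\beta$ of the amount predicted by a slope. There are two natural slopes: the directional derivative of the merit function, and the change in its linearized model over the full step. They agree for equality constraints whose linearizations are satisfied (\cite{nw}). For inequality constraints the first can be much steeper than the second, and it is discontinuous.

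The established convergence theory uses the second slope, or another upper semicontinuous majorant of the directional derivative. This is done in \cite{burkehan} for SQP, in \cite{burke,burkeengle} for convex composite functions, in \cite{tseng,bonettini} for proximal methods, and in \cite{phr} for locally Lipschitz functions. No relation between $\beta$ and $r$ is then needed. The damped Newton method in \cite{pang} uses the directional derivative itself, but its analysis assumes non-vanishing steps or differentiability at the limit. On the negative side, the gradient method may stall at a kink of a convex function (\cite{wolfe}). Asl and Overton (\cite{asl}) showed how this failure depends on the Armijo parameter, and theirs is the closest work in spirit to the present one. In their example the search directions are not descent directions at the limit, and no value of $\beta$ is safe for all functions in the class.

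Ansary and Panda (\cite{ap}), building on \cite{fs,mo}, proposed an SQP method for constrained multi-objective problems whose sub-problem is always feasible. Their slope involves only the most violated constraints, so it is a truncated directional derivative. It is treated in \cite{ap} as a continuous quantity, but it is not one. On the other hand, their sub-problem involves all constraints, so the search direction does anticipate the kinks of the merit function. This raises a question: \emph{if the direction accounts for the kinks but the Armijo slope does not, does the method converge?}

In this article, the answer is shown to depend on the ratio $\beta/r$ once the penalty parameter is large enough. The method of \cite{ap} is globally convergent if and only if $\beta\le r$. Its variable metric version is globally convergent if and only if $\beta\le r/\min\{n,p\}$. If the initial penalty parameter is small, failure is possible for all $\beta$ and $r$, so Theorem 2 of \cite{ap} needs additional hypotheses. Sharp thresholds are also obtained for the Han-Powell method and for convex composite methods. To our knowledge, none of these thresholds was known. The convergence proofs need only continuously differentiable data. Instead of bounding individual steps from below, they show that an infinite run of short steps would violate a subgradient inequality at the limit.

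The article is arranged as follows. Section \ref{pre} contains the notation and a measure of asymmetry for convex sets. The method is stated in Section \ref{method}, and the convergence theorems are proved in Section \ref{conv}. Section \ref{sharp} shows that none of the thresholds can be raised.

\section{Preliminaries}\label{pre}
Let $\Lambda_q=\{1,\dots,q\}$. The problem under study is
\[
MOP:\qquad \min\ (f_1(x),\dots,f_m(x))\quad\text{s.t. } g_i(x)\le0,\ i\in\Lambda_p,
\]
with $f_j,g_i:\R^n\to\R$ of class $C^1$. As in \cite{ap}, put
\begin{gather*}
\Phi(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad I(x)=\{i\in\Lambda_p:g_i(x)=\Phi(x)\},\\
\Phi^*(x;d)=\max\big(\{0\}\cup\{g_i(x)+\nabla g_i(x)^Td: i\in I(x)\}\big)-\Phi(x),\\
\Psi_{j,\sigma}=f_j+\sigma\Phi,\qquad \theta_{j,\sigma}(x;d)=\nabla f_j(x)^Td+\sigma\Phi^*(x;d).
\end{gather*}
In terms of the one-sided directional derivative $\Phi'$,
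\begin{equation}\label{trunc}
\Phi^*(x;d)=\max\{\Phi'(x;d),-\Phi(x)\}.
\end{equation}
The unit vectors are denoted by $e_i$ and the vector of ones by $\one$, and $t_+=\max\{t,0\}$. Throughout, $\B$ is a compact set of symmetric positive definite matrices.

\begin{definition}[\cite{ap}]
The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $x\in\R^n$ if some $z$ satisfies $\nabla g_i(x)^Tz<0$ for all $i\in I(x)$. A feasible point $x$ is strongly critical if $\sum_j\lambda_j\nabla f_j(x)+\sum_{i\in I(x)}\mu_i\nabla g_i(x)=0$ for some $\lambda\ge0$, $\mu\ge0$ with $\lambda\ne0$.
\end{definition}

A locally Lipschitz function $P:\R^n\to\R$ is called regular if $P'(x;d)$ exists and equals $\max\{a^Td:a\in\partial P(x)\}$ for all $x,d$, where $\partial P$ is the Clarke subdifferential. The following facts from \cite[Chapter 2]{clarke} are used.
\begin{itemize}
\item $\partial P$ is upper semicontinuous, with nonempty compact convex values.
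\item (Mean value theorem) $P(y)-P(x)=a^T(y-x)$ for some $a\in\partial P(z)$ and $z\in[x,y]$.
\item If $H$ is finite and convex and $F$ is $C^1$, then $H\circ F$ is regular, with subdifferential $F'(x)^T\partial H(F(x))$. In particular, $\Phi$ is regular.
\end{itemize}
For regular $P$, the Lipschitz property and compactness of the unit sphere give $P(x+v)=P(x)+P'(x;v)+o(\|v\|)$. Hence
\begin{equation}\label{subgrad}
P(x+v)\ge P(x)+c^Tv-o(\|v\|)\qquad\text{for every }c\in\partial P(x).
\end{equation}

\begin{definition}
Let $K\subset\R^n$ be nonempty, compact and convex, with support function $h(d)=\max_{a\in K}a^Td$ and width $w(d)=h(d)+h(-d)$. For $D\subset\R^n$, let $\nu(K,D)$ be the least $\nu\ge1$ for which some $c\in K$ satisfies
\begin{equation}\label{nu}
w(d)\le\nu\,\big(h(d)-c^Td\big)\qquad\text{for all }d\in D.
\end{equation}
\end{definition}
A relative interior point of $K$ gives a finite $\nu$, and the least value is attained by compactness. The number $\nu(K,\R^n)-1$ is Minkowski's measure of asymmetry (\cite{grunbaum}). Part (IV) below adapts the classical argument, by Helly's theorem, that this measure is at most $n$.

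\begin{lemma}\label{lnu}\leavevmode
\begin{enumerate}[(I)]
\item If one point of $K$ minimizes $a\mapsto a^Td$ over $K$ for all $d\in D$, then $\nu(K,D)=1$. This holds when $D$ is a singleton.
\item If $K$ has a centre of symmetry, then $\nu(K,D)\le2$.
\item If $K$ is the convex hull of $q$ points, then $\nu(K,D)\le q$.
\item If some $u$ satisfies $u^Td<0$ for all $d\in D\setminus\{0\}$, then $\nu(K,D)\le n$.
\end{enumerate}
\end{lemma}
\pf If $c$ is the mean of $q$ points of $K$, one of which minimizes $a^Td$, then
\begin{equation}\label{mean}
h(d)-c^Td\ge w(d)/q .
\end{equation}
This gives (I) and (III). It also gives (II), since the centre is the mean of any point and its reflection.

For (IV), consider the half-spaces $C_d=\{c:c^Td\le h(d)-w(d)/n\}$, $d\in D\setminus\{0\}$. Any $n$ of them have a common point in $K$, by (\ref{mean}). Any $n+1$ of them contain a large multiple of $u$. By Helly's theorem, every finite subfamily of $\{K\}\cup\{C_d\}$ has a common point. Since $K$ is compact, so has the whole family.\qed

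\section{A variable metric SQP method for MOP}\label{method}
For $x\in\R^n$ and $B\in\B$, the search direction is obtained from
\[
QP(x,B):\quad\min_{t,d}\ t+\tfrac12d^TBd\quad\text{s.t. }\ \nabla f_j(x)^Td\le t\ (j\in\Lambda_m),\quad g_i(x)+\nabla g_i(x)^Td\le t\ (i\in\Lambda_p).
\]
The sub-problem of \cite{ap} is the case $B=I$. Eliminating $t$ leaves a strongly convex problem in $d$, so the solution is unique. A feasible pair $(t,d)$ is the solution exactly when there are $\lambda\ge0$ and $\mu\ge0$, vanishing on the inactive constraints, such that
\begin{equation}\label{kkt}
Bd+\sum_j\lambda_j\nabla f_j(x)+\sum_i\mu_i\nabla g_i(x)=0,\qquad\sum_j\lambda_j+\sum_i\mu_i=1 .
\end{equation}
Taking the inner product with $d$ gives
\begin{equation}\label{gap}
\Phi(x)-t=d^TBd+\Phi(x)\sum_j\lambda_j+\sum_i\mu_i\big(\Phi(x)-g_i(x)\big),
\end{equation}
where every term on the right is nonnegative.

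\begin{lemma}\label{lqp}
Let $(t,d)$ solve $QP(x,B)$.
\begin{enumerate}[(I)]
\item $(t,d)$ depends continuously on $(x,B)\in\R^n\times\B$.
\item If $d=0$ and MFCQ holds at $x$, then $x$ is strongly critical.
\item If MFCQ holds on a compact set $\Omega$, then there is $\bar\sigma=\bar\sigma(\Omega,\B)$ such that, for all $x\in\Omega$, $B\in\B$ and $\sigma\ge\bar\sigma$,
\begin{equation}\label{pen}
\nabla f_j(x)^Td+\sigma\big(t_+-\Phi(x)\big)\le-\tfrac12d^TBd,\qquad j\in\Lambda_m .
\end{equation}
\end{enumerate}
\end{lemma}
\pf Parts (I) and (II) follow Lemmas 3 and 1 of \cite{ap}.

(I) By (\ref{kkt}) and (\ref{gap}), the solution and the multipliers are locally bounded. The optimality conditions are preserved under limits, and the solution is unique.

(II) If $d=0$, then $t=\Phi(x)$. By (\ref{gap}), $\mu$ is supported on $I(x)$ and $\Phi(x)\sum_j\lambda_j=0$. MFCQ and (\ref{kkt}) exclude $\lambda=0$, so $\Phi(x)=0$ and $x$ is strongly critical.

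(III) There is $\kappa>0$ with $\Phi(x)-t\ge\kappa\Phi(x)$ on $\Omega\times\B$. Otherwise $(\Phi(x)-t)/\Phi(x)\to0$ along some sequence. By (\ref{gap}), $d$, $\lambda$ and all $\mu_i(\Phi(x)-g_i(x))$ then tend to zero. A limit of (\ref{kkt}) expresses $0$ as a convex combination of the $\nabla g_i(\bar x)$, $i\in I(\bar x)$, for some $\bar x\in\Omega$, which contradicts MFCQ.

Let $\sigma\ge\bar\sigma=\max\{1,1/\kappa\}$. If $t>0$, then $t+d^TBd\le\Phi(x)\le\sigma(\Phi(x)-t)$. If $t\le0$, then $t-\sigma\Phi(x)\le t-\Phi(x)\le-d^TBd$. In both cases (\ref{pen}) follows from $\nabla f_j(x)^Td\le t$.\qed

\medskip
The constraints of the sub-problem give $\Phi^*(x;d)\le t_+-\Phi(x)$. So (\ref{pen}) and (\ref{trunc}) imply
\begin{equation}\label{desc}
\Psi_{j,\sigma}'(x;d)\le\theta_{j,\sigma}(x;d)\le-\tfrac12d^TBd,\qquad j\in\Lambda_m .
\end{equation}
With $B_k=I$, the next algorithm is Algorithm 1 of \cite{ap} with zero tolerance.

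\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}[{Step} 1.]
\item Fix $x^0\in\R^n$, $r,\beta\in(0,1)$ and $\sigma_0>0$. Put $k=0$.
\item Select $B_k\in\B$ and compute the solution $(t^k,d^k)$ of $QP(x^k,B_k)$, with multipliers $(\lambda^k,\mu^k)$. Stop if $d^k=0$.
\item Keep $\sigma_{k+1}=\sigma_k$ if $\Phi(x^k)=0$, or if $\theta_{j,\sigma_k}(x^k;d^k)\le-\frac12{d^k}^TB_kd^k$ for all $j$. In the remaining case put
\[
\sigma_{k+1}=\max\Big\{2\sigma_k,\ \max_j\frac{\nabla f_j(x^k)^Td^k+\frac12{d^k}^TB_kd^k}{-\Phi^*(x^k;d^k)}\Big\}.
\]
\item Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with
\[
\Psi_{j,\sigma_{k+1}}(x^k+\alpha d^k)-\Psi_{j,\sigma_{k+1}}(x^k)\le\beta\alpha\,\theta_{j,\sigma_{k+1}}(x^k;d^k),\qquad j\in\Lambda_m .
\]
\item Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}
Step 4 terminates because $\Psi'_{j,\sigma_{k+1}}(x^k;d^k)\le\theta_{j,\sigma_{k+1}}(x^k;d^k)<0$. In view of Lemma \ref{lqp}(II), only infinite sequences are considered below.

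\section{Convergence}\label{conv}
The main argument does not depend on the sub-problem. Let $P$ be regular and put $\Psi_j=f_j+P$. Consider a sequence $x^{k+1}=x^k+\alpha_kd^k$ with $d^k\ne0$, and numbers $\pi_k\ge P'(x^k;d^k)$. Suppose that $\alpha_k$ is the largest $\alpha\in\{1,r,r^2,\dots\}$ with
\begin{equation}\label{arm}
\Psi_j(x^k+\alpha d^k)-\Psi_j(x^k)\le\beta\alpha\big(\nabla f_j(x^k)^Td^k+\pi_k\big),\qquad j\in\Lambda_m .
\end{equation}
For an accumulation point $x^*$ of $\{x^k\}$, let $\D$ be the set of all $d$ such that $(x^*,d)$ is an accumulation point of $\{(x^k,d^k)\}$.

\begin{theorem}\label{general}
Assume that
\begin{enumerate}[(a)]
\item there is $\eta>0$ with $\nabla f_j(x^k)^Td^k+\pi_k\le-\eta\|d^k\|^2$ for all $j$ and $k$;
\item the directions $d^k$ for which $x^k$ lies in some neighbourhood of $x^*$ are bounded;
\item $\Psi_j'(x^*;d)<0$ for all $j$ and all $d\in\D\setminus\{0\}$.
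\end{enumerate}
Then $\nu=\nu(\partial P(x^*),\D)$ is at most $n$. If $\beta\le r/\nu$, then $0\in\D$.
\end{theorem}
\pf Let $K=\partial P(x^*)$, with support function $h$ and width $w$. By (c), Lemma \ref{lnu}(IV) applies with $u=\nabla f_1(x^*)+a$ for any $a\in K$. Thus $\nu\le n$. Now let $\beta\le r/\nu$, and suppose that $0\notin\D$.

\emph{(i) The steps are summable.} There is a ball $U$ centred at $x^*$ such that $\|d^k\|$ is bounded and bounded away from zero for all large $k$ with $x^k\in U$. The values $\Psi_1(x^k)$ decrease to $\Psi_1(x^*)$, so (\ref{arm}) and (a) give $\sum_k\alpha_k\|d^k\|^2<\infty$. Hence both $\alpha_k$ and $\|x^{k+1}-x^k\|$ are summable over $\{k:x^k\in U\}$. Once $k$ is large and $x^k$ is close enough to $x^*$, the sequence therefore cannot leave $U$. It follows that
\[
\sum_k\alpha_k<\infty,\qquad x^k\to x^*,\qquad\operatorname{dist}(d^k,\D)\to0 .
\]
The set $\D$ is compact. By (c), there is $s>0$ such that, for all large $k$,
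\begin{equation}\label{margin}
-\nabla f_j(x^*)^Td^k\ge h(d^k)+s,\qquad j\in\Lambda_m .
\end{equation}

\emph{(ii) A lower bound on the change of $P$ in one step.} Write $h_k=h(d^k)$, $w_k=w(d^k)$, $\alpha_k'=\alpha_k/r$ and $y^k=x^k+\alpha_k'd^k$. Then $y^k\to x^*$. Upper semicontinuity of $\partial P$ and the mean value theorem give
\begin{equation}\label{usc}
\pi_k\ge h_k-w_k-o(1),\qquad P(y^k)-P(x^{k+1})\le(\alpha_k'-\alpha_k)\big(h_k+o(1)\big).
\end{equation}
For large $k$ we have $\alpha_k<1$, so (\ref{arm}) fails at $\alpha_k'$ for some $j=j(k)$. Since $f_j$ is $C^1$, this failure, together with (\ref{margin}) and (\ref{usc}), yields
\begin{align*}
P(y^k)-P(x^k)&\ge\alpha_k'\big(-(1-\beta)\nabla f_j(x^*)^Td^k+\beta\pi_k-o(1)\big)\\
&\ge\alpha_k'\big(h_k+(1-\beta)s-\beta w_k-o(1)\big).
\end{align*}
Subtracting the second inequality in (\ref{usc}),
\[
P(x^{k+1})-P(x^k)\ge\alpha_k\Big(h_k-\frac\beta rw_k+\frac{(1-\beta)s}{r}-o(1)\Big).
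\]
Let $c\in K$ satisfy (\ref{nu}) on $\D$. Since $\beta/r\le1/\nu$ and $\operatorname{dist}(d^k,\D)\to0$, we have $h_k-(\beta/r)w_k\ge c^Td^k-o(1)$. With $\kappa=(1-\beta)s/(2r)$, it follows that for all large $k$
\begin{equation}\label{key}
P(x^{k+1})-P(x^k)\ge c^T(x^{k+1}-x^k)+\kappa\alpha_k .
\end{equation}

\emph{(iii) Summation.} Put $R_k=\sum_{l\ge k}\alpha_l>0$, so that $\|x^k-x^*\|=O(R_k)$. Summing (\ref{key}) from $k$ to infinity gives
\[
P(x^k)\le P(x^*)+c^T(x^k-x^*)-\kappa R_k .
\]
This contradicts (\ref{subgrad}). Hence $0\in\D$.\qed

\begin{theorem}\label{mop}
Suppose that the iterates of Algorithm \ref{alg} lie in a compact set $\Omega$ on which MFCQ holds, and that $\sigma_0\ge\bar\sigma(\Omega,\B)$. Then every accumulation point is strongly critical in each of the following cases:
\begin{enumerate}[(I)]
\item $\beta\le r$, and either $\{B_k\}$ converges or $B_k$ is a continuous function of $x^k$ on $\Omega$;
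\item $\beta\le r/\min\{n,p\}$, and the matrices $B_k\in\B$ are arbitrary.
\end{enumerate}
The same holds for every $\sigma_0>0$ if, in Step 3 only, $\Phi^*(x^k;d^k)$ is replaced by $t^k_+-\Phi(x^k)$.
\end{theorem}
\pf If $\sigma_0\ge\bar\sigma$, the penalty parameter never changes, by (\ref{desc}). Under the modified Step 3 it changes only while it is below $\bar\sigma$, and each change at least doubles it. Also, (\ref{gap}) shows that (\ref{pen}) holds for every $\sigma$ at feasible points. So in both situations we may discard finitely many iterations and assume that $\sigma_k=\sigma$ and that (\ref{pen}) holds at every iterate.

Apply Theorem \ref{general} with $P=\sigma\Phi$ and $\pi_k=\sigma\Phi^*(x^k;d^k)$. Condition (a) follows from (\ref{desc}), and (b) from Lemma \ref{lqp}(I). By the same lemma, each $d\in\D$ comes from the solution $(t,d)$ of $QP(x^*,B)$ for some $B\in\B$, and (\ref{pen}) passes to the limit. Thus (\ref{desc}) holds at $x^*$, which gives (c).

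In case (I), $\D$ is a singleton, so $\nu=1$. In case (II) it remains to show that $\nu\le p$. If $\Phi(x^*)>0$, then $\partial P(x^*)$ is the convex hull of the points $\sigma\nabla g_i(x^*)$, $i\in I(x^*)$, and Lemma \ref{lnu}(III) applies. If $\Phi(x^*)=0$, it is the convex hull of these points and $0$; we may assume $I(x^*)\neq\emptyset$. Every $d\in\D$ then satisfies $\nabla g_i(x^*)^Td\le t\le0$ for $i\in I(x^*)$. So $a^Td$ is minimized at one of the points $\sigma\nabla g_i(x^*)$, and (\ref{mean}) again gives $\nu\le|I(x^*)|\le p$.

Therefore $0\in\D$, and $x^*$ is strongly critical by Lemma \ref{lqp}(II).\qed

\medskip
Theorem \ref{general} also covers standard single objective methods. Let $\Psi=f+H\circ F$, where $f,F$ are $C^1$ and $H$ is finite and convex. In the \emph{composite method}, $d^k$ minimizes
\begin{equation}\label{comp}
\nabla f(x^k)^Td+H\big(F(x^k)+F'(x^k)d\big)-H\big(F(x^k)\big)+\tfrac12d^TB_kd,\qquad B_k\in\B,
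\end{equation}
and $\alpha_k$ is found by Armijo backtracking with the slope $\Psi'(x^k;d^k)$.

The \emph{Han-Powell method} minimizes $f$ subject to $g_i\le0$ $(i\in\mathcal I)$ and $g_i=0$ $(i\in\mathcal E)$. Here $d^k$ minimizes $\nabla f(x^k)^Td+\frac12d^TB_kd$ subject to the linearized constraints, and the same line search is applied to
\[
\Psi=f+\sigma\sum_{i\in\mathcal I}(g_i)_++\sigma\sum_{i\in\mathcal E}|g_i| .
\]
As in \cite{han}, each sub-problem is assumed to be feasible and to have multipliers of absolute value at most $\sigma$. Its optimality conditions then show that $d^k$ also minimizes (\ref{comp}) for this $\Psi$.

\begin{theorem}\label{single}
Let the matrices $B_k\in\B$ be arbitrary.
\begin{enumerate}[(I)]
\item An accumulation point $x^*$ of the composite method satisfies $0\in\partial\Psi(x^*)$ if $\beta\le r/n$, or if $\beta\le r/2$ and $\partial H(F(x^*))$ has a centre of symmetry.
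\item If $\beta\le r$, every accumulation point of the Han-Powell method is a KKT point.
\end{enumerate}
\end{theorem}
\pf Take $P=H\circ F$. Let $d$ minimize (\ref{comp}) at a point $x$ with a matrix $B$. Comparison with $d=0$ and convexity of $H$ give $\Psi'(x;d)\le-\frac12d^TBd$. This proves (a). It also proves (b), because $\Psi$ is locally Lipschitz. A limit of minimizers is a minimizer, so the same inequality holds at $x^*$ for each $d\in\D$ and some $B\in\B$. This proves (c). If $0\in\D$, the optimality condition of (\ref{comp}) at $x^*$ reads $0\in\partial\Psi(x^*)$.

(I) A linear image of a centrally symmetric set is centrally symmetric. So the claim follows from Theorem \ref{general} and Lemma \ref{lnu}(II).

(II) Let $\mathcal I_0$ and $\mathcal E_0$ contain the indices in $\mathcal I$ and $\mathcal E$ with $g_i(x^*)=0$. For a suitable vector $a_0$,
\[
\partial P(x^*)=a_0+\sigma\sum_{i\in\mathcal I_0}[0,1]\nabla g_i(x^*)+\sigma\sum_{i\in\mathcal E_0}[-1,1]\nabla g_i(x^*).
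\]
Each $d\in\D$ satisfies the constraints linearized at $x^*$. Thus $\nabla g_i(x^*)^Td\le0$ on $\mathcal I_0$ and $\nabla g_i(x^*)^Td=0$ on $\mathcal E_0$. The point $a_0+\sigma\sum_{\mathcal I_0}\nabla g_i(x^*)$ therefore minimizes $a^Td$ for all $d\in\D$, and $\nu=1$. Hence $0\in\D$. So $x^*$ is feasible and $0\in\partial\Psi(x^*)$, which are the KKT conditions.\qed

\medskip
The symmetry condition in (I) holds at every point when $H$ is a sum of convex functions of one variable, a sum of Euclidean norms, or the nuclear norm.

\section{Counterexamples and discussion}\label{sharp}
\textbf{Constant matrices:} In the first examples the iterates approach a kink from one side and never cross it.

\begin{lemma}\label{l1d}
Let $r<\hat\beta<1$ and $x^{k+1}=x^k-\alpha_k$, where $\alpha_k$ is the largest accepted step in $\{1,r,r^2,\dots\}$. Suppose that at $x\in(0,1)$ a step $\alpha$ is accepted exactly when
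\begin{equation}\label{test}
\min\{1,x/\alpha\}\ge\hat\beta .
\end{equation}
\begin{enumerate}[(I)]
\item If the integer $N\geq1$ is so large that $r/(1-r^N)<\hat\beta$, then $x^0=r^N/(1-r^N)$ gives $x^k=r^{Nk}x^0$.
\item Let $r=1/N$ and $\hat\beta=M/N$ with integers $2\le M<N$, and let $x^0\in(0,1)$. The iterates remain positive and tend to $0$ exactly when the base $N$ expansion of $x^0$ does not terminate and has all digits below $M$. These points form a set of Hausdorff dimension $\log M/\log N$.
\end{enumerate}
\end{lemma}
\pf (I) At $x=r^{Nk}x^0\in(0,1)$, the step $r^{N(k+1)}=(1-r^N)x$ is accepted. Every larger trial step has $x/\alpha\le r/(1-r^N)$ and is rejected.

(II) Let the first nonzero digit of $x$ be $a$, in position $j$. If $a\ge M$, then $N^{1-j}>x$ satisfies (\ref{test}), and the next iterate is negative. If $a<M$, the step taken is $N^{-j}$, which lowers this digit by one. This proves the characterization. Up to countably many points, the set is the self-similar Cantor set with $M$ pieces of ratio $1/N$.\qed

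\begin{theorem}\label{const}
Let $B_k=I$.
\begin{enumerate}[(I)]
\item If $\beta>r$, there are a feasible linear $MOP$ with $n=1$ and $m=p=2$, satisfying MFCQ everywhere, and a point $x^0$, such that Algorithm \ref{alg} converges to an infeasible point for every $\sigma_0>0$.
\item For any given $\beta,r\in(0,1)$ and $\sigma_0>0$, the same failure occurs on some problem of this kind.
\item If $\beta>r$ and $\sigma$ is large, the Han-Powell method for $\min\{x:-2\le x\le0\}$ converges to the maximizer $0$ from a suitable $x^0$.
\end{enumerate}
\end{theorem}
\pf For $S>1$, $\kappa>0$ and $b=S+\kappa$, consider
\[
\min\ (-\kappa x,\ x)\quad\text{s.t. }\ g_1(x)=b+Sx\le0,\quad g_2(x)=b+x\le0 .
\]
MFCQ holds everywhere with $z=-1$, and $0$ is infeasible. For $x\in(0,1)$, the pair $d=-1$, $t=b+x-1$ is feasible in $QP(x,I)$ and satisfies (\ref{kkt}) with $\mu_2=1$. Moreover, $I(x)=\{1\}$ and, for $0<\alpha\le1$,
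\[
\Phi^*(x;-1)=-S,\qquad\Phi(x-\alpha)-\Phi(x)=-\alpha-(S-1)\min\{\alpha,x\}.
\]
The slopes $\theta_{j,\sigma}$ do not depend on $x\in(0,1)$. So, on this interval, Step 3 can change the penalty parameter only at $k=0$, and the resulting value $\sigma$ satisfies $\sigma S\ge\kappa+\frac12$. In Step 4 the test for $f_1$ implies the test for $f_2$, and it is equivalent to (\ref{test}) with
\[
\hat\beta=\beta+(1-\beta)\frac{\kappa/\sigma-1}{S-1}<1 .
\]
For (I), take $\kappa=1$. Then $\hat\beta\ge\beta-(1-\beta)/(S-1)>r$ for large $S$, uniformly in $\sigma$. For (II), take $\kappa=\sigma_0S-1$ with $S$ large. Then $\sigma=\sigma_0$ and $\hat\beta=1-(1-\beta)/(\sigma_0(S-1))>r$. Lemma \ref{l1d}(I) applies in both cases.

In (III), the sub-problem at $x\in(0,1)$ has the solution $d=-1$ with zero multipliers. The Armijo test is $-\alpha-\sigma\min\{\alpha,x\}\le-\beta\alpha(1+\sigma)$. This is (\ref{test}) with $\hat\beta=\beta-(1-\beta)/\sigma$, which exceeds $r$ for large $\sigma$.\qed

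\medskip
The examples in (I) and (II) satisfy all hypotheses of Theorem 2 of \cite{ap}. Their limit is infeasible, so it is neither strongly nor weakly critical in the sense of that paper. The step that fails in \cite{ap} is the quadratic upper bound on the merit function in the proof of its Lemma 2, which requires the maximum in $\Phi^*$ to run over all constraints.

With $\sigma_0=1$, $r=1/3$ and $S=4-3\beta$, the example in (II) has $\hat\beta=2/3$. The starting points of Lemma \ref{l1d}(II) then form the middle-thirds Cantor set scaled by $1/2$, up to a countable set. In (III), the values $r=1/10$, $\beta=1/4$, $\sigma=10$ and $x^0=1/9$ give $x^k=10^{-k}/9$.

\medskip\noindent
\textbf{Variable matrices:} In the remaining examples every step crosses a kink, but the most violated constraint keeps changing. For $x\in\R^q$ with $q\ge2$, let $\varphi(x)=\max_ix_i$, and let $\gamma(x)$ be the difference between the largest and the second largest coordinate.

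\begin{lemma}\label{lmax}
Let $\rho>1$ and $\beta>r/\rho$. For every $s$ in some nonempty open interval $J\subset(0,\infty)$, there is $\kappa>0$ with the following property. If $x_i$ is the unique largest coordinate of $x$ and $v=e_i+s\one$, then
\[
E(\tau)=\varphi(x-\tau v)-\varphi(x)-\beta\tau\varphi'(x;-v)
\]
satisfies $E(\tau)\le-\kappa\tau$ at $\tau=\rho\gamma(x)$, and $E(\tau)\ge\kappa\tau$ for all $\tau\ge\rho\gamma(x)/r$.
\end{lemma}
\pf We have $\varphi(x-\tau v)-\varphi(x)=-\min\{\tau,\gamma(x)\}-s\tau$ and $\varphi'(x;-v)=-(1+s)$. So $E(\tau)=\tau(\hat\beta-\min\{1,\gamma(x)/\tau\})$ with $\hat\beta=\beta-(1-\beta)s$. Let $J$ consist of those $s>0$ for which $r/\rho<\hat\beta<1/\rho$, and put $\kappa=\min\{1/\rho-\hat\beta,\ \hat\beta-r/\rho\}$.\qed

\medskip
If $v^Ty>0$, the matrix $A(v,y)=I-vv^T/v^Tv+yy^T/v^Ty$ is positive definite and maps $v$ to $y$. It is the BFGS update of the identity. The telescoping estimate in the next proof is similar to the one in Theorem 2 of \cite{asl}.

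\begin{theorem}\label{ae}
Let $q\ge2$ and $\beta>r/q$, and let $f_1,\dots,f_m$ be any $C^1$ functions on $\R^q$. There are $b>0$, a set $\B$, a map $B:\R^q\to\B$ and a ball $V$ with the following property. For the bound constraints $g_i(x)=b+x_i\le0$, $i\in\Lambda_q$, and all large $\sigma_0$, Algorithm \ref{alg} with $B_k=B(x^k)$ converges to an infeasible point from almost every $x^0\in V$.
\end{theorem}
\pf Choose $\rho\in(1,q)$ with $\beta>r/\rho$, and take $s$ and $\kappa$ from Lemma \ref{lmax}. Let $L$ be a common Lipschitz constant of the $f_j$ for the maximum norm on $[-2-s,2+s]^q$. Put $b=(L+1)(2+s)$, so that $\Phi=b+\varphi$ on this cube.

\emph{(i) The direction.} Let $\|x\|_\infty\le1/(2q)$, and suppose that the coordinates of $x$ are distinct. Let $x_i$ be the largest and $x_{i'}$ the second largest, and put $v=e_i+s\one$. Since $0<\rho\gamma(x)<1$, we can write $\rho\gamma(x)=\ell r^N$ with $\ell\in(r,1]$ and an integer $N\ge0$. Define $B(x)=A(v,e_{i'})/\ell$. At all other points put $B(x)=I$. These matrices lie in a compact set $\B$ of positive definite matrices.

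The pair $d=-\ell v$, $t=b+x_{i'}-\ell s$ is feasible in $QP(x,B(x))$. Indeed, the constraint of $g_i$ holds because $\gamma(x)\le\ell$. Those of the other $g_l$ hold because $x_l\le x_{i'}$, and those of the objectives hold because $t\ge L(1+s)$. Since $B(x)d=-e_{i'}$, conditions (\ref{kkt}) hold with $\mu_{i'}=1$. So this pair is the solution.

\emph{(ii) The step.} We have $\Phi^*(x;d)=-\ell(1+s)$ and $d^TB(x)d=\ell s$. Hence Step 3 leaves any $\sigma\ge L+1$ unchanged. With $\tau=\alpha\ell$, the left side minus the right side of each test in Step 4 differs from $\sigma E(\tau)$ by at most $2L(1+s)\tau$. If also $\sigma\kappa>2L(1+s)$, Lemma \ref{lmax} shows that $\alpha=r^N$ is accepted and that all larger trial steps are rejected. The next iterate is
\begin{equation}\label{map}
x^+=x-\rho\,(x_i-x_{i'})\,v .
\end{equation}

\emph{(iii) The sequence.} The function $\Gamma(x)=\varphi(x)-\one^Tx/q$ satisfies $0\le\Gamma(x)\le2\|x\|_\infty$, and (\ref{map}) gives
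\[
\Gamma(x^+)=\Gamma(x)-(1-\rho/q)\,\gamma(x).
\]
As long as (\ref{map}) applies, the total length of the steps in the maximum norm is therefore at most $2\rho(1+s)\|x^0\|_\infty/(1-\rho/q)$. So there is a ball $V$ about $0$ such that, for $x^0\in V$, the iterates remain in $\{\|x\|_\infty\le1/(2q)\}$ and converge, unless some iterate has two equal coordinates. The limit is infeasible.

For fixed $i$ and $i'$, the map (\ref{map}) is linear with determinant $1-\rho\ne0$. A first tie can thus occur only if $x^0$ lies in the preimage of a hyperplane $\{x_l=x_{l'}\}$ under a finite product of these invertible maps. These preimages are countably many hyperplanes.\qed

\medskip
Adding variables that occur in no function, or repeating constraints, does not affect these examples. So Theorems \ref{const}(I) and \ref{ae} show that the bound $r/\min\{n,p\}$ in Theorem \ref{mop} is sharp for all $n\ge1$ and $p\ge2$. The composite method for $\Psi=\varphi$ produces the same iterates (\ref{map}), and $\varphi$ has no stationary point. For $q=2$ its subdifferentials are points or segments. Hence both bounds in Theorem \ref{single}(I) are sharp for $n\ge2$.

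\medskip\noindent
\textbf{Exact Hessians:} The matrices in Theorem \ref{ae} were chosen to cause failure. The next theorem shows that failure also occurs with the usual Newton choice
\begin{equation}\label{hess}
B_k=\sum_j\lambda_j^{k-1}\nabla^2f_j(x^k)+\sum_i\mu_i^{k-1}\nabla^2g_i(x^k),\qquad k\ge1 .
\end{equation}

\begin{theorem}\label{newton}
Let $n\ge2$ and $\beta>r/n$, and let $f_1,\dots,f_m$ be any $C^2$ functions on $\R^n$. There are smooth convex constraints, with a nonempty feasible set and MFCQ at every point, and initial data $x^0,B_0$, with the following property. For all large $\sigma_0$, the matrices (\ref{hess}) remain in a compact set of positive definite matrices, and Algorithm \ref{alg} converges to an infeasible point.
\end{theorem}
\pf \emph{(i) A model sequence.} For a multiple $M$ of $n$, put $\omega=r^{1/M}$ and $\rho=(1-\omega^n)/(1-\omega)$. Since $\rho\to n$ as $M\to\infty$, we can fix $M$ with $\beta>r/\rho$. Choose distinct numbers $s_0,\dots,s_{M-1}$ in the interval $J$ of Lemma \ref{lmax}, and extend them with period $M$. Read coordinate indices modulo $n$, and define
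\[
v_k=e_k+s_k\one,\qquad u_k=\sum_{l\ge k}\omega^lv_l,\qquad\bar d_k=-\omega^{k\bmod M}v_k,\qquad\alpha_k=r^{N+\lfloor k/M\rfloor},
\]
where the integer $N$ is chosen later. Then $\alpha_k\bar d_k=-r^N\omega^kv_k$. For $0\le i<n$, coordinate $k+i$ of $u_k$ equals $\omega^{k+i}/(1-\omega^n)$ plus a term independent of $i$. So coordinate $k$ is the largest, and $\rho\gamma(u_k)=\omega^k$. Lemma \ref{lmax} gives $\kappa>0$, independent of $k$ and $N$, such that at $(x,d)=(r^Nu_k,\bar d_k)$
\begin{equation}\label{signs}
\varphi(x+\alpha d)-\varphi(x)-\beta\alpha\,e_k^Td\quad
\begin{cases}\le-2\kappa\alpha,&\alpha=\alpha_k,\\ \ge2\kappa\alpha,&\alpha\ge\alpha_k/r.\end{cases}
\end{equation}

\emph{(ii) The constraints.} Put $a_k=\epsilon(2\cdot\one-v_k/\|v_k\|)$, where $\epsilon>0$ is so small that
\begin{equation}\label{eps}
\epsilon-a_k^T\bar d_k<rs_k\qquad\text{for all }k .
\end{equation}
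All entries of $a_k$ are at least $\epsilon$, so $a_k^T\bar d_k<0$. No two of $v_0,\dots,v_{M-1}$ are parallel, so the Cauchy-Schwarz inequality gives
\begin{equation}\label{expose}
a_l^T\bar d_k<a_k^T\bar d_k\qquad\text{for }l\not\equiv k\pmod M .
\end{equation}
Let $A_{k-1}=A(-\bar d_k,a_k)$. The constraints are $g_i(x)=b+x_i\le0$, $i\in\Lambda_n$, with $b$ large, together with the $M$ constraints
\[
\hat g_k(x)=b-\epsilon+a_k^Tx+\delta\Big(\sqrt{\delta^2+x^TA_kx}-\delta\Big)\le0,
\]
indexed modulo $M$. They are smooth and convex, with $\nabla\hat g_k(0)=a_k$ and $\nabla^2\hat g_k(0)=A_k$. The gradient of the last term has norm at most $\delta\|A_k\|^{1/2}$. For small $\delta>0$, all partial derivatives of $\hat g_k$ are thus at least $\epsilon/2$. So MFCQ holds everywhere with $z=-\one$, and large multiples of $-\one$ are feasible. Near $0$ we have $\Phi=b+\varphi>0$, and no $\hat g_k$ is most violated.

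\emph{(iii) The sub-problems.} In $QP(0,A_{k-1})$, the pair $d=\bar d_k$, $t=b-\epsilon+a_k^T\bar d_k$ satisfies (\ref{kkt}) with multiplier $1$ on $\hat g_k$. All other constraints are strictly inactive: the other $\hat g_l$ by (\ref{expose}), the $g_i$ by (\ref{eps}), and the objectives because $b$ is large. By continuity, there is a closed ball $U$ about $0$ on which every $\nabla^2\hat g_k$ is positive definite and $QP(x,\nabla^2\hat g_{k-1}(x))$ has the direction
\[
D_k(x)=-\nabla^2\hat g_{k-1}(x)^{-1}\nabla\hat g_k(x),
\]
with $\hat g_k$ as its only active constraint. Take $B_0=\nabla^2\hat g_{-1}(x^0)$. While the iterates stay in $U$, induction with (\ref{hess}) gives $B_k=\nabla^2\hat g_{k-1}(x^k)$ and $d^k=D_k(x^k)$.

\emph{(iv) The true sequence.} The maps $D_k$ are uniformly bounded and Lipschitz on $U$, and $\sum_{l\ge k}\alpha_l=O(\alpha_k)=O(r^N)$. For large $N$, the right side of
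\[
x^k=-\sum_{l\ge k}\alpha_lD_l(x^l),\qquad k\ge0,
\]
therefore defines a contraction of the space of sequences in $U$, with the supremum metric. Its fixed point satisfies $x^{k+1}=x^k+\alpha_kD_k(x^k)$. Since $D_k(0)=\bar d_k$, we obtain in turn
\[
x^k=O(\alpha_k),\qquad D_k(x^k)=\bar d_k+O(\alpha_k),\qquad x^k=r^Nu_k+O(\alpha_k^2),
\]
with constants independent of $k$ and $N$. As $\gamma(r^Nu_k)\ge r\alpha_k/\rho$, coordinate $k$ of $x^k$ is the unique largest one when $N$ is large. For $\alpha\ge\alpha_k$, passing from $(r^Nu_k,\bar d_k)$ to $(x^k,D_k(x^k))$ changes the left side of (\ref{signs}) by $O(\alpha_k\alpha)$. So for large $N$, (\ref{signs}) holds at $(x^k,D_k(x^k))$ with $\kappa$ in place of $2\kappa$.

Since $b$ is large, $\Phi^*(x^k;D_k(x^k))=e_k^TD_k(x^k)\le-r/2$. Hence Step 3 does not change a large $\sigma_0$. We have $\Phi=b+\varphi$ at $x^k$ and $x^{k+1}$, and $\Phi\ge b+\varphi$ at every trial point. The objectives contribute $O(\alpha)$ to the tests in Step 4, independently of $\sigma_0$. So for all large $\sigma_0$, the step $\alpha_k$ is accepted and all larger trial steps are rejected. The algorithm thus generates $\{x^k\}$, which converges to the infeasible point $0$.\qed

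\medskip\noindent
\textbf{Summary of thresholds:} Table \ref{tab} collects the results. With the common values $\beta=10^{-4}$ and $r=1/2$, Algorithm \ref{alg} with arbitrary matrices has a convergence guarantee exactly when $\min\{n,p\}\le5000$. The Han-Powell method with the $L_1$ merit function has one for problems of every size.

\begin{table}[ht]
\centering
\begin{tabular}{llll}\hline
Method & Matrices $B_k\in\B$ & Largest safe $\beta$ & Theorems\\\hline
Algorithm \ref{alg} & constant or convergent & $r$ & \ref{mop}, \ref{const}\\
Algorithm \ref{alg} & arbitrary & $r/\min\{n,p\}$ & \ref{mop}, \ref{ae}\\
Algorithm \ref{alg}, $p$ unrestricted & exact Hessians & $r/n$ & \ref{mop}, \ref{newton}\\
Han-Powell, $L_1$ merit function & arbitrary & $r$ & \ref{single}, \ref{const}\\
Composite, symmetric $\partial H$ & arbitrary & $r/2$ & \ref{single}, \ref{ae}\\
Composite, general $H$ & arbitrary & $r/n$ & \ref{single}, \ref{ae}\\\hline
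\end{tabular}
\caption{Sharp thresholds for $n,p\ge2$ and a sufficiently large penalty parameter}\label{tab}
\end{table}

\section{Conclusion}
An Armijo test based on the discontinuous directional derivative of a merit function gives global convergence of the methods studied here precisely when $\beta/r$ is at most an explicit constant. This constant reflects the asymmetry of the subdifferential along the limiting search directions. It is independent of the problem size for constant matrices and for the $L_1$ penalty, and it equals $1/\min\{n,p\}$ for the $L_\infty$ penalty with variable matrices. In particular, the method of Ansary and Panda is globally convergent as stated when $\beta\le r$, its iterates stay in a compact set on which MFCQ holds, and its initial penalty parameter is large enough. Two questions remain open here: whether BFGS updates can produce the failure of Theorem \ref{ae}, and what iteration complexity holds below the thresholds.

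\end{document}
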